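# Envy-freeness under lower quotas: tight approximation thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study MAXEFM, the problem of computing a largest envy-free matching that meets all lower quotas in a Hospital Residents instance. Let $n$ be the number of residents, and let $\ell_1$ and $\ell_2$ bound the lengths of the residents' and the hospitals' lists. Krishnaa, Limaye, Nasre and Nimbhorkar gave a lower bound of $\frac{21}{19}$ on the approximation ratio of this problem, and an upper bound of $\ell_1\ell_2$.

Assuming P ≠ NP, we show that MAXEFM has no $n^{1-\varepsilon}$-approximation when all quotas are at most one, and no $n^{1/2-\varepsilon}$-approximation when residents list at most two hospitals. Both exponents are optimal. For upper quotas at most $q$, with $\ell_1\ge2$ and $\ell_2\ge3$, we give a quadratic-time algorithm with ratio $(\ell_1-1)\min\{q,\ell_2-1\}$. For all such constants with $(\ell_1,\ell_2)\ne(2,3)$, no smaller constant ratio is achievable unless P = NP.

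## 1 Introduction

In many two-sided matching markets, an institution needs a minimum number of agents in order to operate. Such lower quotas can rule out every stable matching. A common remedy is to ask only for *envy-freeness*, which tolerates vacant positions but never passes over an agent in favour of a lower-ranked one [8, 15, 16]. Envy-free matchings of one instance can differ greatly in size. In this paper we determine how well the largest one can be approximated.

An instance of the Hospital Residents problem with Lower Quotas (HRLQ) is a bipartite graph $G=(\mathcal R\cup\mathcal H,E)$ on residents and hospitals. We assume that no vertex is isolated, and write $n=|\mathcal R|$ and $m=|E|$. Each vertex $a$ has a strict preference order $>_a$ on its neighbours. Each hospital $h$ has a lower and an upper quota, written $[q^-(h),q^+(h)]$.

A *matching* $M\subseteq E$ gives each resident $r$ at most one hospital $M(r)$, and each hospital $h$ a set $M(h)$ of at most $q^+(h)$ residents. If $r$ is unmatched, then $M(r)=\bot$, which she ranks last. Hospital $h$ is *under-subscribed* if $|M(h)|<q^+(h)$. The matching is *feasible* if $|M(h)|\ge q^-(h)$ for all $h$.

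**Definition 1 (Envy-free matchings).** Resident $r$ *desires* $h$ in $M$ if $(r,h)\in E$ and $h>_rM(r)$. The matching $M$ is *envy-free* if every hospital $h$ prefers each member of $M(h)$ to each resident who desires $h$. Equivalently,
$$r'\in M(h)\ \text{ and }\ r\ge_h r'\quad\Longrightarrow\quad M(r)\ge_r h.\tag{EF}$$

We call a feasible envy-free matching a *solution*. MAXEFM asks for a largest solution in an instance that has one, and OPT denotes its size. An $\alpha$-approximation is a polynomial-time algorithm that returns a solution of size at least $\mathrm{OPT}/\alpha$.

**Existence of solutions:** The existence question was settled by Yokoi.

**Proposition 2 ([16, Theorems 2.6 and 2.7]).** In $O(m)$ time one can find a solution of an HRLQ instance or decide that none exists.

**Size of solutions:** A resident who is held at a lower-quota hospital can keep other hospitals empty. In Fig. 1, no edge can be added to the solution $\{(r,x)\}$. Yet moving $r$ to $h$ and $r'$ to $x$ allows everybody to be matched.

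$$\begin{array}{ll}
r:\ h,\ x & [0,s+1]\ \ h:\ r,\ f_1,\dots,f_s\\
r':\ x & [1,1]\ \ x:\ r,\ r'\\
f_1,\dots,f_s:\ h\qquad &
\end{array}$$

*Figure 1: An instance with maximal solutions of sizes $1$ and $s+2$.*

Krishnaa, Limaye, Nasre and Nimbhorkar [10] proved that MAXEFM is NP-hard (a) when residents list at most two hospitals, and (b) when all quotas are at most one. In case (b) they ruled out ratios below $\frac{21}{19}$ unless P = NP. They also noted that this bound becomes $\frac54$ if Vertex Cover is hard to approximate within every factor below two, a result announced in the recent preprint [14].

On the positive side, they showed that a maximal solution is an $\ell_1\ell_2$-approximation, and an $\ell_1$-approximation for unit quotas. They solved the problem exactly when (a) and (b) both hold. To our knowledge, these are the best earlier bounds.

**Our contributions:** We give matching upper and lower bounds, first in terms of list lengths and quotas, and then in terms of $n$.

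**Results for bounded lists:** In an *$(\ell_1,\ell_2,q)$-instance*, residents' lists have length at most $\ell_1$, hospitals' lists have length at most $\ell_2$, and upper quotas are at most $q$. Throughout, $\ell_1,\ell_2\ge2$ and $q\ge1$ are integers.

**Theorem 3.** Let $\rho=(\ell_1-1)\min\{q,\ell_2-1\}$. The following hold for MAXEFM on $(\ell_1,\ell_2,q)$-instances.

- **(I)** Let $\ell_1,\ell_2,q$ be constants such that either (a) $\ell_1\ge3$ and $\ell_2\ge3$, or (b) $\ell_1=2$, $\ell_2\ge4$ and $q\ge2$. Unless P = NP, there is no $(\rho-\varepsilon)$-approximation for any constant $\varepsilon>0$.
- **(II)** If $(\ell_1,\ell_2)\ne(2,2)$, there is an $O(m^2)$-time $\rho$-approximation. Here the parameters need not be constants.

In particular, if hospitals' lists are unrestricted, the approximation threshold is exactly $(\ell_1-1)q$ for all constants $\ell_1\ge2$ and $q\ge1$. The polynomial-time case found in [10] is the one where this number equals one.

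**Results for unbounded lists:** Both cases (a) and (b) of the hardness theorem of [10] are in fact hard within a power of $n$.

**Theorem 4.** Fix $\beta\in[0,1]$ and $\varepsilon\in(0,\frac12)$. The following hold for MAXEFM.

- **(I)** Unless P = NP, there is no $n^{(1+\beta)/2-\varepsilon}$-approximation when residents' lists have length at most $n^\beta+1$ and quotas are unrestricted. In particular, there is no $n^{1/2-\varepsilon}$-approximation for residents' lists of length at most two.
- **(II)** Unless P = NP, there is no $n^{1-\varepsilon}$-approximation when all quotas are at most one and lists are unrestricted.
- **(III)** There is an $O(m^2)$-time algorithm with ratio $\min\{n,\sqrt{(\ell_1-1)n}\}$. Hence the exponents in (I) and (II) are optimal.

Table 1 lists the main special cases.

| Restriction | Ratio in [10] | Our ratio | Our lower bound (P ≠ NP) |
|---|---|---|---|
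| quotas at most one | $\ell_1$ | $\min\{n,\ell_1-1\}$ | $n^{1-\varepsilon}$ |
| $\ell_1=2$ | $2\ell_2$ | $\sqrt n$ | $n^{1/2-\varepsilon}$ |
| quotas at most one, constant $\ell_1\ge3$ | $\ell_1$ | $\ell_1-1$ | $\ell_1-1-\varepsilon$ |
| constants $\ell_1,\ell_2\ge3$ | $\ell_1\ell_2$ | $(\ell_1-1)(\ell_2-1)$ | $(\ell_1-1)(\ell_2-1)-\varepsilon$ |

*Table 1: Summary of results. No earlier lower bound known to us exceeds $\frac54$.*

**Related work:** Limaye [12] studies the parameterized complexity of MAXEFM, and Wu and Roth [15] study the lattice of envy-free matchings.

Our algorithm uses the threshold residents of Krishnapriya et al. [11]. Its basic step is a vacancy chain in the sense of [2, 15]. This step is close to the envy-free augmenting paths of [10] and to the improvement cycles of Erdil and Ergin [5]. Our contribution here is the tight bound on the size of a local optimum.

Both of our reductions use the blocking effect of Fig. 1, which also drives the reductions in [10]. The simulation of comparator circuits by stable matchings goes back to Mayr and Subramanian [13]; see also [3]. Amplifying a gap with tuples of vertices [1] and cloning hospitals [6] are standard techniques. The hardness results we start from are due to Dinur, Guruswami, Khot and Regev [4] and to Zuckerman [17], who built on Håstad [9]. Hamada, Iwama and Miyazaki [7] prove polynomial inapproximability for a different HRLQ objective, the number of blocking pairs.

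*Organization of the paper:* Section 2 contains the lower bounds and Section 3 the algorithms. Section 4 lists open cases.

## 2 Envy-freeness: Inapproximability

By Proposition 2, one can test efficiently whether prescribed hospitals can be filled to prescribed levels: simply raise their lower quotas. So a large gap cannot be obtained by letting a hard question decide whether one fixed set of positions can be filled. Both reductions instead create many blocks of positions and make it hard to choose which blocks to fill.

A *filler* of a hospital is a resident whose list contains only that hospital. Fillers come last in the hospital's list. Any order that we leave unspecified is arbitrary but fixed.

### 2.1 Inapproximability for bounded lists

We reduce from a problem on circuits. A *comparator circuit* $C$ is an acyclic network of wires and gates. A gate consumes two distinct wires $a,b$ and produces two new wires $c,d$, with Boolean values $c=a\vee b$ and $d=a\wedge b$. Every wire is either one of the $N$ *inputs* or is produced by a gate. Every wire is consumed by at most one gate. The unconsumed wires are the *outputs*, and some of them are designated as *guarded*.

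A set $S$ of inputs is *safe* if all guarded outputs have value 0 when exactly the inputs in $S$ have value 1. The empty set is always safe. Let $\sigma(C)$ be the largest size of a safe set.

A vertex set of a hypergraph is *independent* if it contains no hyperedge. We use the following result.

**Proposition 5 ([4]; Theorem 4.1 with Lemmas 4.2 and 4.3 in the arXiv version).** For every constant $\gamma\in(0,\frac12)$, the following is NP-hard. Given a hypergraph with nonnegative rational vertex weights summing to one, distinguish whether some independent set has weight at least $1-\gamma$, or every independent set has weight at most $\gamma$.

**Lemma 6.** For every constant $\delta\in(0,\frac12)$, it is NP-hard to distinguish $\sigma(C)\ge(1-\delta)N$ from $\sigma(C)\le\delta N$.

*Proof.* Apply Proposition 5 with $\gamma=\delta/2$. Let the hypergraph have $\nu$ vertices, weights $\omega_v$, and hyperedges $e_1,\dots,e_\mu$. Put $K=\lceil\nu(\mu+1)/\gamma\rceil$, and create $N_v=\lceil K\omega_v\rceil+\mu$ inputs for each vertex $v$. Then $K\le N\le(1+\gamma)K$.

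Sort the inputs of $v$ with a bubble-sort network of $\binom{N_v}{2}$ gates. This gives wires $o_{v,1},\dots,o_{v,N_v}$, where $o_{v,j}=1$ exactly when at least $j$ inputs of $v$ are 1. For each $j\le\mu$, compute $\bigwedge_{v\in e_j}o_{v,j}$ with $|e_j|-1$ further gates, and guard the resulting wire. No wire is consumed twice, and the circuit has polynomial size.

Suppose that $I$ is independent and has weight at least $1-\gamma$. Let $S$ consist of all inputs of the vertices in $I$. Each $e_j$ has a vertex $v\notin I$, for which $o_{v,j}=0$. So $S$ is safe, and
$$|S|\ge(1-\gamma)K\ge(1-2\gamma)N.$$

Now suppose that all independent sets have weight at most $\gamma$, and let $S$ be safe. Let $I$ be the set of vertices with at least $\mu$ inputs in $S$. If $e_j\subseteq I$, then the $j$-th guarded wire has value 1. Hence $I$ is independent, and
$$|S|\le K\sum_{v\in I}\omega_v+\nu(\mu+1)\le2\gamma K\le2\gamma N.\qquad\blacksquare$$

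**Reduction:** Fix $\ell_1,\ell_2,q$ as in Theorem 3(I). Put $\kappa=\min\{q,\ell_2-1\}$, so that $\rho=(\ell_1-1)\kappa$. Given a circuit $C$ with $B$ wires and an integer $W\ge1$, we build an instance $G_C$.

Every wire $w$ becomes a resident. Her list consists of one or two *source* hospitals, followed by one *target* hospital $\mathrm{tg}(w)$. If $w$ is an output, then $\mathrm{tg}(w)$ is a new hospital that lists only $w$. Its quotas are $[1,1]$ if $w$ is guarded and $[0,1]$ otherwise. All other targets, and all sources, belong to the two gadgets below.

**Preference lists for a gate:** Consider a gate that consumes $a,b$ and produces $c=a\vee b$ and $d=a\wedge b$. In case (a) of Theorem 3(I), we create hospitals $g=\mathrm{tg}(a)$ and $g'=\mathrm{tg}(b)$. In case (b), we create a single hospital $g=\mathrm{tg}(a)=\mathrm{tg}(b)$. The lists are given in Fig. 2.

$$\begin{array}{lll}
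\text{Case (a):}\quad & c:\ g,\ g',\ \mathrm{tg}(c)\qquad & [1,1]\ \ g:\ a,\ c\\
& d:\ g',\ \mathrm{tg}(d) & [1,1]\ \ g':\ b,\ c,\ d\\[6pt]
\text{Case (b):} & c:\ g,\ \mathrm{tg}(c) & [2,2]\ \ g:\ a,\ b,\ c,\ d\\
& d:\ g,\ \mathrm{tg}(d) &
\end{array}$$

*Figure 2: The gadget for a gate.*

**Preference lists for an input:** Each input $w$ gets its own *chain*, shown in Fig. 3. There $1\le j\le W$ and $1\le i\le\ell_1-2$, and $r_{W+1}$ is another name for $w$. The only source of $w$ is $x_W$.

$$\begin{array}{ll}
r_j:\ x_{j-1},\ p_{j,1},\dots,p_{j,\ell_1-2},\ x_j\qquad & [0,1]\ \ x_0:\ r_1\\
w:\ x_W,\ \mathrm{tg}(w) & [1,\kappa]\ \ x_j:\ r_j,\ r_{j+1},\ (\kappa-1\text{ fillers})\\
& [0,\kappa]\ \ p_{j,i}:\ r_j,\ (\kappa\text{ fillers})
\end{array}$$

*Figure 3: The chain of an input $w=r_{W+1}$.*

The *members* of the chain are $r_1,\dots,r_W$ and the fillers in Fig. 3. Their number is $W\bigl(1+(\kappa-1)+(\ell_1-2)\kappa\bigr)=\rho W$. Since $\kappa\le q$ and $\kappa+1\le\ell_2$, the instance $G_C$ is an $(\ell_1,\ell_2,q)$-instance in both cases.

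**Lemma 7.** $G_C$ has a solution, and $\mathrm{OPT}(G_C)=B+W\bigl(N+(\rho-1)\sigma(C)\bigr)$.

*Proof.* We first build a solution from a safe set $S$. Evaluate $C$ on $S$, and match every wire of value 0 to its target. The rules below match every wire of value 1 to one of its sources. We check the quotas and (EF) gadget by gadget.

*The chain of an input $w\in S$.* Give $w$ and all members their first choices. Then $x_0$ holds one resident, and every other hospital of the chain holds $\kappa$. Nobody desires any of these hospitals.

*The chain of an input $w\notin S$.* Match $r_j$ to $x_j$ for $1\le j\le W$, and leave the fillers unmatched. The quotas are met. Each hospital of the chain is empty or holds only its first choice, so (EF) holds there.

*A gate.* Match the wires of value 1 among $c,d$ so that the hospitals hold the following residents.

| values of $a,b$ | case (a): $M(g)$ | case (a): $M(g')$ | case (b): $M(g)$ |
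|---|---|---|---|
| $0,0$ | $a$ | $b$ | $a,b$ |
| $1,0$ | $c$ | $b$ | $b,c$ |
| $0,1$ | $a$ | $c$ | $a,c$ |
| $1,1$ | $c$ | $d$ | $c,d$ |

The quotas are met. Consider a resident whom one of these hospitals does not hold but ranks above a resident it holds. Either she is one of $a,b$ and has value 1, or she is $c$, matched to $g$, and the hospital is $g'$. In both situations she prefers her own hospital, so (EF) holds.

*The target of an output.* It has a single neighbour, so (EF) holds. Its lower quota is met because guarded outputs have value 0.

This solution has size $B+\rho W|S|+W(N-|S|)$, which proves the lower bound on OPT.

For the upper bound, let $M$ be any solution. Call a wire *raised* if it is matched to one of its sources, and let $S$ be the set of raised inputs.

**Claim.** $S$ is safe.

*Proof of the claim.* We show that at every gate, $c$ is raised if $a$ or $b$ is, and $d$ is raised if both are.

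In case (a), if $a$ is raised, then $g$ must hold $c$. If $b$ is raised, then $g'$ holds $c$ or $d$, so $M(c)\ge_c g'$ by (EF). If both are raised, then $g$ holds $c$, and hence $g'$ holds $d$.

In case (b), if $a$ or $b$ is raised, then $g$ holds $c$ or $d$, so $M(c)=g$ by (EF). If both are raised, then $g$ holds both $c$ and $d$.

By induction along the circuit, every wire of value 1 under $S$ is raised. A guarded output is not raised, because its target has lower quota one and no other neighbour. So it has value 0. ◁

**Claim.** If $w\notin S$, then no filler in the chain of $w$ is matched.

*Proof of the claim.* Suppose that $r_{j+1}$ desires $x_j$, where $1\le j\le W$. This is true for $j=W$, since $w$ is not raised. Then $x_j$ does not hold $r_{j+1}$, and by (EF) it holds no filler. Its lower quota forces $M(r_j)=x_j$. Hence $r_j$ desires every $p_{j,i}$, and these hospitals hold no filler. She also desires $x_{j-1}$, so the claim follows by downward induction on $j$. ◁

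Therefore $|M|\le B+\rho W|S|+W(N-|S|)$, where $|S|\le\sigma(C)$. ∎

*Proof of Theorem 3(I).* Take $C$ from Lemma 6 and put $W=\lceil B/\delta\rceil$, so that $B\le\delta WN$. The instance $G_C$ is built in polynomial time. By Lemma 7:

- if $\sigma(C)\ge(1-\delta)N$, then $\mathrm{OPT}(G_C)\ge(1-\delta)\rho WN$;
- if $\sigma(C)\le\delta N$, then $\mathrm{OPT}(G_C)\le(1+\rho\delta)WN$.

For a small enough constant $\delta$ we have $(1-\delta)\rho/(1+\rho\delta)>\rho-\varepsilon$. A $(\rho-\varepsilon)$-approximation would then distinguish the two cases. ∎

### 2.2 Inapproximability for unbounded lists

Here we reduce from Independent Set in graphs.

**Proposition 8 ([17], applied to the complement graph).** Let $\eta>0$ be a constant. Unless P = NP, the maximum independent set of a $\nu$-vertex graph cannot be approximated within $\nu^{1-\eta}$ in polynomial time.

**Reduction:** Let $\Gamma$ be a simple graph with vertex set $V$, with $\nu=|V|\ge2$ vertices and $\mu$ edges. Fix integer constants $k\ge1$ and $0\le\lambda\le k$.

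For $v\in V$, let $T_v$ be the set of tuples in $V^k$ that contain $v$. Its size does not depend on $v$ and lies between $\nu^{k-1}$ and $\nu^k$. Partition $T_v$ into $P=\lceil|T_v|/\nu^\lambda\rceil$ *groups* of size at most $\nu^\lambda$. Put
$$D=\nu P,\qquad W=2\nu D+2\mu.$$

The instance $G_\Gamma$ has a *tuple-hospital* $h_\tau$ for each $\tau\in V^k$, a hospital $z_v$ for each vertex $v$, and a hospital $y_e$ for each edge $e$. Besides fillers, it has two kinds of residents:

- For each vertex $v$ and each group $X$ of $T_v$, there are $\nu$ *group-residents* $a_{v,X,1},\dots,a_{v,X,\nu}$. Thus $v$ has $D$ group-residents.
- For each edge $e$ and each endpoint $v$ of $e$, there is an *edge-resident* $r_{v,e}$.

**Preference lists:** The lists are given in Fig. 4. A tuple contains at most $k$ vertices, so at most $k\nu$ group-residents list $h_\tau$.

$$\begin{array}{rl}
a_{v,X,i}:& (h_\tau\text{ for }\tau\in X),\ z_v\\
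r_{v,e}:& z_v,\ y_e\\[4pt]
[0,k\nu+W]\ \ h_\tau:& (\text{group-residents who list }h_\tau),\ (W\text{ fillers})\\
{}[D,D]\ \ z_v:& (\text{group-residents of }v),\ (r_{v,e}\text{ for }e\ni v),\ (D\text{ fillers})\\
{}[1,2]\ \ y_e:& r_{u,e},\ r_{v,e}\qquad\text{where }e=\{u,v\}
\end{array}$$

*Figure 4: Preference lists in $G_\Gamma$.*

Exactly $W$ residents are not fillers of tuple-hospitals, so $n=W(\nu^k+1)$. Since $\nu^{k-1-\lambda}\le P\le\nu^{k-\lambda}$ and $2\nu^2P\le W\le3\nu^2P$, we have
$$\nu^{2k-\lambda}\le n\le6\nu^{2k-\lambda+2}.\tag{1}$$

**Lemma 9.** If $I$ is independent in $\Gamma$, then $G_\Gamma$ has a solution of size at least $W|I|^k$.

*Proof.* Call $h_\tau$ *open* if $\tau\in I^k$. We build a matching in three steps.

1. Match all fillers of open hospitals. Match each group-resident who lists an open hospital to the open hospital she likes best.
2. Give each $z_v$ the $D$ best residents on its list who were not matched in step 1. Its $D$ fillers ensure that there are enough.
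3. Match each remaining edge-resident $r_{v,e}$ to $y_e$.

All upper quotas are respected. If $v\notin I$, then no group-resident of $v$ is matched in step 1. These $D$ residents fill $z_v$, and every $r_{v,e}$ goes to $y_e$. Each edge has an endpoint outside $I$, so the matching is feasible.

Tuple-hospitals that are not open are empty. Nobody desires an open hospital or a hospital $y_e$. A resident who desires $z_v$ was not matched in step 1, so $z_v$ ranks her below those chosen in step 2. Hence the matching is envy-free. Step 1 matches $W|I|^k$ fillers. ∎

**Lemma 10.** From any solution $M$ of $G_\Gamma$, one can compute in polynomial time an independent set $I$ of $\Gamma$ with $|M|\le2W|I|^k$.

*Proof.* Let $I$ be the set of vertices $v$ such that $M(r_{v,e})=z_v$ for every edge $e\ni v$. Every $y_e$ holds a resident, so $I$ is independent.

Suppose that $h_\tau$ holds a filler, and let $v$ occur in $\tau$. Let $X$ be the group of $T_v$ that contains $\tau$. By (EF), all $\nu$ residents $a_{v,X,i}$ are matched to tuple-hospitals. Thus $z_v$ holds at most $D-\nu$ group-residents. It also holds at most $\nu-1$ edge-residents, so its lower quota forces it to hold a filler. By (EF), every $r_{v,e}$ is then matched to $z_v$, that is, $v\in I$.

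So $h_\tau$ holds a filler only if $\tau\in I^k$, and therefore $|M|\le W+W|I|^k$. If $I$ is empty, replace it by a single vertex. The bound follows. ∎

*Proof of Theorem 4(I).* Choose $k=\lceil14/\varepsilon\rceil$ and $\lambda=\lfloor2\beta k/(1+\beta)\rfloor\le k$. Then $\lambda\le\beta(2k-\lambda)$. By (1), every resident's list has length at most $\nu^\lambda+1\le n^\beta+1$.

We also have $2k-\lambda\le\frac{2k}{1+\beta}+1$. So (1) gives $n^{(1+\beta)/2}\le6\nu^{k+3}$ and $n\ge\nu^k$. Hence
$$n^{(1+\beta)/2-\varepsilon}\le6\nu^{k(1-\varepsilon)+3}.$$

Run an algorithm with ratio $n^{(1+\beta)/2-\varepsilon}$ on $G_\Gamma$, and apply Lemma 10 to its output to obtain $I$. Let $\alpha$ be the independence number of $\Gamma$. By Lemma 9, and since $12\le\nu^4$,
$$W\alpha^k\le\mathrm{OPT}(G_\Gamma)\le12\,\nu^{k(1-\varepsilon)+3}\,W|I|^k\le\nu^{k(1-\varepsilon)+7}\,W|I|^k.$$
Thus $\alpha\le\nu^{1-\varepsilon/2}|I|$, and Proposition 8 gives P = NP. ∎

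*Proof of Theorem 4(II).* Take the instance above with $\beta=1$. Replace each hospital $h$ by clones $h^1,\dots,h^{q^+(h)}$, each with the list of $h$ and upper quota one. The first $q^-(h)$ clones get lower quota one and the others get zero. In each resident's list, replace $h$ by its clones in this order. The new instance has polynomial size and the same residents.

Given a solution $M$ of the original instance, match the $i$-th best resident of $M(h)$ to $h^i$. The result is feasible. A resident who desires $h^i$ either desires $h$ in $M$ or is matched to a later clone of $h$. In both cases she is ranked below any resident held by $h^i$. So the result is a solution.

Conversely, merging the clones in a solution of the new instance gives a feasible matching. A resident who desires $h$ after merging desired every clone of $h$ before. So the merged matching is envy-free.

Both maps preserve size. An $n^{1-\varepsilon}$-approximation for unit quotas would therefore give one for $G_\Gamma$, which implies P = NP by the preceding proof. ∎

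## 3 Envy-freeness: Algorithmic results

We now show that a local search attains the lower bounds of Section 2.

### 3.1 A local search algorithm

**Definition 11 ([11]).** Let $M$ be a solution, and let $h$ be a hospital that some resident desires in $M$. The *threshold resident* $t(h)$ is the one that $h$ ranks highest among these residents.

Form a digraph on $\mathcal H\cup\{\bot\}$ with an arc from $h$ to $M(t(h))$ whenever $t(h)$ exists. Call a vertex a *donor* if it is $\bot$, or if it is a hospital $g$ with $|M(g)|>q^-(g)$. Let $F(M)$ be the set of hospitals from which some walk with at least one arc leads to a donor.

> **Algorithm 1**
>
> 1. Compute a solution $M$ using Proposition 2.
> 2. While $F(M)$ contains an under-subscribed hospital $h_0$:
>    - take a shortest walk $h_0,h_1,\dots,h_k$ with $k\ge1$ that ends at a donor;
>    - simultaneously for all $0\le i<k$, move $t(h_i)$ from $h_{i+1}$ to $h_i$.
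> 3. Return $M$.

**Lemma 12.** Algorithm 1 runs in $O(m^2)$ time. It returns a solution $M$ with $|M(h)|=q^+(h)$ for every $h\in F(M)$.

*Proof.* Consider an iteration that turns a solution $M$ into $M'$. The walk is shortest, so its vertices are distinct, except that possibly $h_k=h_0$. The moved residents are distinct because their partners $h_1,\dots,h_k$ are distinct.

If $h_k=h_0$, every hospital keeps its number of residents. Otherwise the only changes in these numbers are that $h_0$ gains one and $h_k$, if it is a hospital, loses one. Since $h_0$ was under-subscribed and $h_k$ was a donor, $M'$ is a feasible matching.

No resident is worse off in $M'$. So if $r$ desires $h$ in $M'$, she also desires it in $M$. Then $h$ prefers every member of $M(h)$ to $r$, and $t(h)\ge_h r$. As $M'(h)\subseteq M(h)\cup\{t(h)\}$ and $r\notin M'(h)$, the hospital prefers every member of $M'(h)$ to $r$. Thus $M'$ is envy-free.

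Each iteration moves some resident up her list and none down, so there are at most $m$ iterations. The threshold residents, the set $F(M)$ and the walk can be found in $O(m)$ time, using a backward search from the donors. The last assertion is the stopping condition. ∎

### 3.2 Approximation guarantee for bounded lists

Let $M$ be the output of Algorithm 1, and let $M^*$ be any solution. Threshold residents, donors and $F=F(M)$ all refer to $M$.

Call a resident $r$ *promoted* if $M^*(r)>_rM(r)$. Let $U$ be the set of hospitals that hold a promoted resident in $M^*$.

**Lemma 13.** Let $h\in U$. Then $t(h)$ exists and is promoted, and $M^*(r)\in U$ for every $r\in M(h)$.

*Proof.* Let $r'\in M^*(h)$ be promoted. She desires $h$ in $M$, so $t(h)$ exists and $t(h)\ge_h r'$. By (EF) for $M^*$, resident $t(h)$ gets $h$ or a better hospital in $M^*$. Hence she is promoted.

Now let $r\in M(h)$. Since $M$ is envy-free, $r>_h r'$. By (EF) for $M^*$, either $M^*(r)=h$ or $r$ is promoted. In both cases $M^*(r)\in U$. ∎

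Split $U$ into $U_1=U\cap F$ and $U_2=U\setminus F$. We charge $M^*$ to three sets of residents:
$$A_0=\{r: M^*(r)\in\mathcal H\setminus U\},\qquad A_1=\{r: M(r)\in U_1\},\qquad A_2=\{t(h):h\in U_2\}.$$

An arc that leaves a hospital outside $F$ ends neither at a donor nor in $F$. Therefore
$$\text{for every }r\in A_2,\quad g=M(r)\text{ is a hospital outside }F\text{ with }|M(g)|=q^-(g).\tag{2}$$

**Lemma 14.** The following inequalities hold:
$$|A_0|+|A_1|+|A_2|\le|M|,\qquad |U_2|\le(\ell_1-1)|A_2|,$$
$$|M^*|\le|A_0|+|A_1|+\sum_{h\in U_2}|M^*(h)|.$$

*Proof.* A resident of $A_0$ is matched in $M^*$ and is not promoted, so she is matched in $M$. Residents of $A_1$ are matched in $M$ by definition, and those of $A_2$ by (2). Also by (2), $A_1$ and $A_2$ are disjoint. By Lemma 13, every $r\in A_1\cup A_2$ has $M^*(r)\in U$, so $r\notin A_0$. This proves the first inequality.

Each $h\in U_2$ is desired in $M$ by $t(h)\in A_2$. A matched resident desires at most $\ell_1-1$ hospitals, which gives the second inequality.

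In $M^*$, the hospitals outside $U$ hold exactly $|A_0|$ residents. The hospitals of $U_1$ are full in $M$ by Lemma 12, so they hold at most $|A_1|$ residents in $M^*$. This gives the third inequality. ∎

**Lemma 15.** If $s\ge1$ and $|M^*(h)|\le s$ for all $h$, then $|M^*|\le(\ell_1-1)\,s\,|M|$.

*Proof.* By Lemma 14, $|M^*|\le|A_0|+|A_1|+(\ell_1-1)s|A_2|\le(\ell_1-1)s|M|$. ∎

Taking $s=\ell_2$ gives the ratio $(\ell_1-1)\ell_2$. The exact ratio requires one more counting step.

**Lemma 16.** If $(\ell_1,\ell_2)\ne(2,2)$, then $|M^*|\le(\ell_1-1)(\ell_2-1)|M|$.

*Proof.* Let
$$Z=\{t(h): h\in U_2\text{ and }(t(h),h)\in M^*\}\subseteq A_2.$$
By (2), $Z$ is the disjoint union of
$$Z_0=\{r\in Z: M(r)\in\mathcal H\setminus U\}\qquad\text{and}\qquad Z_2=\{r\in Z:M(r)\in U_2\}.$$

We find two families of edges that are incident on $U_2$ and do not belong to $M^*$:

- Among the edges $(t(h),h)$ with $h\in U_2$, exactly $|U_2|-|Z|$ lie outside $M^*$. None of them belongs to $M$.
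- The $|Z_2|$ edges $(r,M(r))$ with $r\in Z_2$ lie outside $M^*$, because these residents are promoted by Lemma 13. All of them belong to $M$.

The two families are disjoint, and at most $\ell_2|U_2|$ edges are incident on $U_2$. Hence
$$\sum_{h\in U_2}|M^*(h)|\le\ell_2|U_2|-(|U_2|-|Z|)-|Z_2|=(\ell_2-1)|U_2|+|Z_0|.$$

Next consider a hospital $g$ that holds a resident of $Z_0$ in $M$. By (2) and the feasibility of $M^*$, we have $|M(g)|=q^-(g)\le|M^*(g)|$. Since $g\notin U$, we also have $M^*(g)\subseteq A_0$. Summing over these hospitals gives $|Z_0|\le|A_0|$.

With Lemma 14, we obtain
$$|M^*|\le2|A_0|+|A_1|+(\ell_1-1)(\ell_2-1)|A_2|.$$
By hypothesis $(\ell_1-1)(\ell_2-1)\ge2$, so the right-hand side is at most $(\ell_1-1)(\ell_2-1)|M|$. ∎

Theorem 3(II) follows from Lemma 12, Lemma 15 with $s=q$, and Lemma 16.

### 3.3 Approximation guarantee for unbounded lists

Lemma 15 is weak when an optimal solution places many residents at a single hospital. In that case Proposition 2 finds a large solution directly.

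> **Algorithm 2**
>
> 1. Compute $M$ with Algorithm 1.
> 2. For each hospital $h$ and each integer $c$ with $q^-(h)<c\le\min\{q^+(h),\deg(h)\}$, apply Proposition 2 to the instance obtained from $G$ by raising the lower quota of $h$ to $c$.
> 3. Return the largest solution found in steps 1 and 2.

*Proof of Theorem 4(III).* Step 2 makes at most $m$ calls, so the running time is $O(m^2)$. Every matching found is a solution of $G$. Let $s$ be the size of the output, and let $M^*$ be optimal. We may assume that $\mathrm{OPT}\ge1$. Then $M\ne\emptyset$ by Lemma 15, so $s\ge1$ and the ratio is at most $n$.

We claim that $|M^*(h)|\le s$ for every $h$. If $|M^*(h)|=q^-(h)$, this holds because the output is feasible. Otherwise $M^*$ is a solution of the instance tested for $h$ and $c=|M^*(h)|$. That call therefore returns a solution of size at least $c$.

Lemma 15 now gives $\mathrm{OPT}\le(\ell_1-1)s|M|\le(\ell_1-1)s^2$. Multiplying by $\mathrm{OPT}\le n$ and taking square roots, we obtain $\mathrm{OPT}\le\sqrt{(\ell_1-1)n}\cdot s$. ∎

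## 4 Discussion

Assuming P ≠ NP, we have determined the exact approximation threshold of MAXEFM for constant $\ell_1\ge2$, $\ell_2\ge3$ and $q\ge1$ with $(\ell_1,\ell_2)\ne(2,3)$. We have also determined the optimal exponent of $n$ when residents' lists have length at most $n^\beta+1$.

Our gate gadgets do not fit into instances with $\ell_2=2$, or with $(\ell_1,\ell_2)=(2,3)$. We do not know whether the ratio $\ell_1-1$ is optimal for $\ell_2=2$ and $\ell_1\ge3$, or whether the ratio $2$ is optimal for $(\ell_1,\ell_2)=(2,3)$ and $q\ge2$. It also remains open which factors of order $n^{o(1)}$ can be saved in Theorem 4(III).
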